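# Multiflow locking for arbitrary terminal weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A weight on pairs of terminals defines a maximum multiflow problem in every undirected network. A finite set of weights is *lockable* if every network has one multiflow that is optimal for all of them. Karzanov and Lomonosov characterized lockability for the weights given by cuts, and Hirai did so for partial cuts. In both cases the minimal obstructions have at most three members. We prove that this holds for arbitrary weights, and in particular for arbitrary commodity graphs: a finite set of weights is lockable if and only if all its subsets of size at most three are. The same is true of integral locking in Eulerian networks.

We also give an explicit criterion for a set of partial cuts together with one further weight. The criterion is always sufficient. It is necessary whenever the weight satisfies the triangle inequality through every terminal missed by some partial cut. The zero weight gives Hirai's theorem.

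## 1 Introduction

A *network* $N=(G,T,c)$ consists of an undirected graph $G$, a set $T\subseteq VG$ of *terminals*, and capacities $c:EG\to\mathbf R_+$. The other nodes are *inner*. A *multiflow* $f=(\mathcal P,\lambda)$ gives nonnegative values $\lambda(P)$ to paths $P\in\mathcal P$ with distinct ends $s_P,t_P\in T$, so that no edge carries more than its capacity. It is *integral* if all these values are integers. For $S\subseteq T$, a network is *$S$-Eulerian* if its capacities are integers and their sum is even at every inner node and every node of $S$.

A *weight* is a symmetric function $\mu:T\times T\to\mathbf R_+$ with zero diagonal. Put
$$\operatorname{val}_\mu(f)=\sum_{P\in\mathcal P}\mu(s_P,t_P)\lambda(P),\qquad \operatorname{opt}_\mu(N)=\max_f\operatorname{val}_\mu(f).$$
The 0–1 weights correspond to commodity graphs. A multiflow *locks* a finite set $\mathcal M$ of weights if it attains $\operatorname{opt}_\mu(N)$ for every $\mu\in\mathcal M$. The set is *lockable* if such a multiflow exists in every network with terminal set $T$.

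The classical locking theorems concern special weights. A *partial cut* is an unordered pair $(A,B)$ of disjoint nonempty subsets of $T$. We identify it with the weight $\delta_{A,B}$ that equals $1$ between $A$ and $B$ and $0$ elsewhere. Two partial cuts are *laminar* if they can be written as $(A,B)$ and $(C,D)$ with $C\subseteq A$ and $D\supseteq B$. If not, they *cross*, and they cross *irregularly* if moreover $A\cup B\ne C\cup D$. Given a set $\mathcal A$ of partial cuts, a terminal is *improper* if some member of $\mathcal A$ misses it. A network is *properly inner Eulerian* if it is $S$-Eulerian for the set $S$ of improper terminals.

Extending work of Lovász [15] and Cherkassky [3], Karzanov and Lomonosov [14] proved the following for bipartitions of $T$. The general case is due to Hirai [7].

**Theorem 1.1** ([14, 7]). *A set $\mathcal A$ of partial cuts is lockable exactly when*

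(a) *no three members of $\mathcal A$ cross pairwise, and no two cross irregularly.*

*In that case $\mathcal A$ is locked by an integral multiflow in each properly inner Eulerian network.*

The theory of folder complexes [8, 9] gives further sets of simultaneously optimizable weights, with tight spans of dimension at most two. Locking by as few paths as possible is studied in [13], and directed versions in [1, 10, 12]. We know of no earlier criterion for general weights. For these, the multiflow problem usually has neither a combinatorial min-max formula nor solutions of bounded denominator [6].

Our main result is that the obstructions remain pairs and triples for all weights.

**Theorem 1.2.** *A finite set $\mathcal M$ of weights is lockable if and only if every subset of at most three members is lockable. Moreover, let $S\subseteq T$. If every subset of at most three members is locked by an integral multiflow in every $S$-Eulerian network, then so is $\mathcal M$.*

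Three pairwise crossing bipartitions show that the number three cannot be lowered.

Our second result is explicit, and says when a maximum $\mu$-weighted multiflow can be chosen to lock given partial cuts. A *tree bound* of $\mu$ along $(A,B)$ is a function
$$\tau(s,t)=\pi(s)+\pi(t)+\sum_{(C,D)\in\mathcal L}\alpha(C,D)\,\delta_{C,D}(s,t)\qquad(s,t\in T)$$
such that $\tau\ge\mu$ everywhere and $\tau=\mu$ on $A\times B$. Here $\pi:T\to\mathbf R_+$ vanishes outside $A\cup B$, the set $\mathcal L$ consists of pairwise laminar bipartitions of $A\cup B$, and $\alpha>0$. Consider the condition

(b) *along each $(A,B)\in\mathcal A$, the weight $\mu$ has a tree bound such that no member of $\mathcal A$ crosses both $(A,B)$ and a member of $\mathcal L$.*

**Theorem 1.3.** *Let $\mathcal A$ be a set of partial cuts, and let $\mu$ be a weight with*
$$\mu(s,t)\le\mu(s,r)+\mu(r,t)\quad\text{for all }s,t\in T\text{ and all improper }r.\tag{1.1}$$
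*Then $\mathcal A\cup\{\mu\}$ is lockable if and only if* (a) *and* (b) *hold.*

*If* (a) *and* (b) *hold, then for every integral multiflow $f$ in a properly inner Eulerian network there is an integral multiflow $g$ that locks $\mathcal A$ and has $\operatorname{val}_\mu(g)\ge\operatorname{val}_\mu(f)$. This assertion and the if part do not need* (1.1).

Hypothesis (1.1) holds for every metric, and for every weight when $\mathcal A$ consists of bipartitions of $T$. The case $\mu=0$ is Theorem 1.1. The integral assertion applies even when the integral and fractional optima for $\mu$ differ.

For an example, let $F$ be any graph on $T$ with $|T|\ge5$, and let $\mu$ be the commodity graph complementary to $F$. Let $\mathcal A$ be a set of bipartitions satisfying (a). Suppose that each member cuts $F$ in a matching, and that no edge of $F$ is cut by two crossing members. Then (b) holds. Indeed, take $\pi=0$ on the nodes of the matching and $\pi=1/2$ elsewhere, and give coefficient $1/2$ to $(\{a,b\},T\setminus\{a,b\})$ for each matching edge $ab$.

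Section 2 proves the two theorems. Section 3 shows that a lockable set of rational weights, each of finite fractionality, is locked by a $1/24$-integral multiflow whenever the capacities are integers.

## 2 Proofs

Call $\ell:EG\to\mathbf R_+$ *$\mu$-feasible* if every path between distinct terminals $s,t$ has $\ell$-length at least $\mu(s,t)$. By linear programming duality, $\operatorname{opt}_\mu$ is the minimum of $c\cdot\ell$ over the polyhedron of $\mu$-feasible lengths. In particular it is continuous in $c$. Writing $\bar\mu=\sum_{\mu\in\mathcal M}\mu$, a network has a multiflow locking $\mathcal M$ if and only if
$$\operatorname{opt}_{\bar\mu}=\sum_{\mu\in\mathcal M}\operatorname{opt}_\mu.\tag{2.1}$$

**Lemma 2.1.** *If $\{\mu_1,\dots,\mu_k\}$ is lockable, then every $(\sum_i\mu_i)$-feasible length $\ell$ is a sum $\sum_i\ell_i$ in which $\ell_i$ is $\mu_i$-feasible.*

*Proof.* These sums form a polyhedron that is closed under adding nonnegative vectors. If $\ell$ lies outside it, separation gives $c\ge0$ with $c\cdot\ell<\sum_i\operatorname{opt}_{\mu_i}$. This contradicts (2.1). ∎

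### 2.1 Proof of Theorem 1.2

The only-if part is trivial. For the rest we use splitting-off, as in [5, 7, 15]. Those proofs find a splittable pair of edges by uncrossing minimum cuts. Here we find one by applying the hypothesis to a network with one extra node.

We treat the fractional and integral cases together, and assume $\mathcal M\neq\emptyset$. In the integral case, all multiflows that we choose are integral. We allow walks between distinct terminals in place of paths, counting edges with multiplicity. This changes nothing, since a walk contains a path with the same ends.

**A minimal counterexample.** In the fractional case, take a network violating (2.1). We may assume that $G$ is complete and simple. Consider all capacities on $G$ that give the same value of $\operatorname{opt}_\mu$ for each $\mu\in\mathcal M$ and no larger value of $\operatorname{opt}_{\bar\mu}$. They form a closed set, so we may choose one of minimum total capacity. Then delete the edges of capacity zero.

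In the integral case, take an $S$-Eulerian counterexample of minimum total capacity. Using parallel edges, make all capacities one. In both cases call the resulting loopless network $N$.

*Splitting off* two edges $xy,yx'$ by $\epsilon>0$ means lowering both capacities by $\epsilon$ and, if $x\ne x'$, adding capacity $\epsilon$ between $x$ and $x'$. In the integral case $\epsilon=1$. The total capacity decreases, and every multiflow in the new network yields one in $N$ with the same values. Hence:

(∗1) No splitting-off preserves $\operatorname{opt}_\mu$ for all $\mu\in\mathcal M$. In the fractional case, neither does lowering one capacity.

**Loose sets.** Fix a node $y$, and let $E_y$ be the set of edges at $y$. A visit of a walk to $y$ is either an end, which uses one edge, or a *turn*, which uses two (possibly equal) edges. For $U\subseteq E_y$, let $f(U)$ be the total flow-value of the visits that use $U$ exactly once. Put $\gamma_f(U)=c(U)-f(U)$. Then
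$$\gamma_f(U)=(\text{unused capacity in }U)+2\,(\text{flow-value of the turns at }y\text{ within }U).\tag{2.2}$$
Say that $\gamma_f(U)$ is *large* if it is positive in the fractional case, and at least $2$ in the integral case. By (2.2), $\gamma_f$ is monotone. Also, if $\gamma_f(U)$ is large, then $\gamma_f(U')$ is large for some $U'\subseteq U$ with $|U'|\le2$.

Call $U$ *loose for $\mu$* if $\gamma_f(U)$ is large for some $\mu$-optimal multiflow $f$. We claim:

(∗2) If $U$ is loose for each of $\mu_1,\mu_2,\mu_3\in\mathcal M$, then $\gamma_f(U)$ is large for some $f$ locking all three.

Choose a witnessing multiflow for each of the three weights. Let $\epsilon$ be the least of their values $\gamma(U)$ in the fractional case, and let $\epsilon=2$ in the integral case. Form $N'$ by adding an inner node $z$, moving the edges of $U$ from $y$ to $z$, and adding an edge $zy$ of capacity $c(U)-\epsilon$. In the integral case $N'$ is again $S$-Eulerian.

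A multiflow with $\gamma_f(U)\ge\epsilon$ lifts to $N'$, because only the visits counted in $f(U)$ need the edge $zy$. Conversely, contracting $zy$ turns any multiflow in $N'$ into a multiflow $f$ in $N$ with $\gamma_f(U)\ge\epsilon$. So the three optimal values are the same in $N'$ and $N$. By hypothesis some multiflow locks the three weights in $N'$, and its contraction proves (∗2).

Next we claim:

(∗3) No subset of $E_y$ is loose for every member of $\mathcal M$.

Otherwise let $U$ be a minimal such subset. Suppose that it contains three distinct edges $u_1,u_2,u_3$. By minimality, $U\setminus\{u_i\}$ is not loose for some $\mu_i\in\mathcal M$. Take $f$ from (∗2), and take $U'\subseteq U$ with $|U'|\le2$ and $\gamma_f(U')$ large. The set $U'$ misses some $u_i$. Then $f$ shows that $U\setminus\{u_i\}$ is loose for $\mu_i$, a contradiction. Thus $|U|\le2$.

In the integral case $|U|=2$. For each $\mu$, some optimal multiflow either uses neither edge of $U$ or turns from one to the other. So $U$ can be split off, contrary to (∗1).

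In the fractional case, a turn that uses the same edge twice can be deleted, which frees capacity on that edge. So for each $\mu$, some optimal multiflow has unused capacity in $U$ or has positive flow turning between two distinct edges of $U$. If $|U|=1$, we can lower the capacity of its edge. If $U=\{xy,yx'\}$, split it off by a small $\epsilon$. When there is turning flow, move $\epsilon$ of it to $xx'$. When instead, say, $xy$ has unused capacity, we may assume that this is at least $2\epsilon$, and we reroute the excess on $yx'$ through $yx$ and $xx'$. As $\mathcal M$ is finite, one $\epsilon$ serves for all $\mu$. This contradicts (∗1) and proves (∗3).

**The remaining network.** At an inner node $y$, every multiflow has $\gamma_f(E_y)=c(E_y)$, and this number is even in the integral case. By (∗3), all inner nodes are isolated. Again by (∗3), for each terminal $s$ there is $\mu_s\in\mathcal M$ for which $E_s$ is not loose. No $\mu_s$-optimal multiflow has positive flow turning at $s$.

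Fix $\mu\in\mathcal M$. For an edge $e=st$, take a multiflow $f_e$ locking $\{\mu,\mu_s,\mu_t\}$. It uses $e$ only as a one-edge path. We may raise the value of this path to $c(e)$, and $f_e$ remains $\mu$-optimal. Let $g_e$ be the rest of $f_e$, so that $g_e$ avoids $e$.

Let $m$ be the number of edges, which is positive in a counterexample. Let $f_0$ be the multiflow that fills every edge with a one-edge path. The sum $\sum_e g_e$ respects the capacities $(m-1)c$. Therefore
$$m\operatorname{opt}_\mu(N)=\operatorname{val}_\mu(f_0)+\sum_e\operatorname{val}_\mu(g_e)\le\operatorname{val}_\mu(f_0)+(m-1)\operatorname{opt}_\mu(N).$$
So $f_0$ is optimal for every $\mu\in\mathcal M$, and it is integral in the integral case. This contradicts the choice of $N$. ∎

### 2.2 Proof of Theorem 1.3

Both parts use the following observation.

(∗4) If $(C,D)$ and $(A,B)$ are laminar, then $\delta_{C,D}$ has a tree bound along $(A,B)$ with $\mathcal L=\emptyset$.

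Indeed, name the sides so that $C\subseteq A$ and $D\supseteq B$, and let $\pi$ be the characteristic function of $C$.

**Only-if part.** Suppose that $\mathcal A\cup\{\mu\}$ is lockable and that (1.1) holds. Condition (a) follows from Theorem 1.1. To prove (b), fix $(A,B)\in\mathcal A$. The letters $a$ and $b$ range over $A$ and $B$. In the networks below, terminals that are not mentioned are isolated.

Suppose first that there is a terminal $r\notin A\cup B$. In the unit-capacity path $a,r,b$, a maximum $(A,B)$-flow uses the whole path. Since this flow must be $\mu$-optimal, $\mu(a,b)\ge\mu(a,r)+\mu(r,b)$. By (1.1) equality holds. If $r'$ is another terminal outside $A\cup B$, the paths $a,r,r',b$ and $a,r',r,b$ give two similar inequalities. Their sum is $2\mu(a,b)\ge2\mu(a,b)+2\mu(r,r')$, so $\mu(r,r')=0$. By (1.1), $\pi=\mu(\cdot,r)$ and $\mathcal L=\emptyset$ give the required tree bound.

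From now on $A\cup B=T$. Let $\Omega$ be the set of minimal vectors $p\in\mathbf R^T$ subject to $p(a)+p(b)\ge\mu(a,b)$ for all $a,b$. Every solution of these inequalities dominates a point of $\Omega$. A solution belongs to $\Omega$ exactly when each terminal occurs in a tight inequality. For $p,q\in\Omega$ put
$$\rho(p,q)=\max_{a,b}\{\mu(a,b)-p(a)-q(b)\}=\max_a\{q(a)-p(a)\}=\max_b\{p(b)-q(b)\}.$$
These objects come from tropical convexity [4] and directed tight spans [10]. We need only the following immediate properties. The function $\rho$ vanishes on the diagonal and satisfies the triangle inequality. The maximum norm satisfies $\|p-q\|=\max\{\rho(p,q),\rho(q,p)\}$. Finally, let $\mathbf e$ equal $1$ on $A$ and $-1$ on $B$. Then $\Omega+\mathbf R\mathbf e=\Omega$ and
$$\rho(p+h\mathbf e,q+h'\mathbf e)=\rho(p,q)+h'-h.\tag{2.3}$$

We claim:

(∗5) There is a function $h:\Omega\to\mathbf R$ such that $\rho$ is symmetric on $\Sigma=\{p+h(p)\mathbf e\mid p\in\Omega\}$, and every $q\in\Sigma$ satisfies $q(s)+q(t)\ge\mu(s,t)$ for all $s,t\in T$.

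The inequalities with $s=t$ say that $q\ge0$, which forces $|h(p)|\le\|p\|$. All the conditions are closed. By Tychonoff's theorem it suffices to find $h$ on a finite set $Z\subseteq\Omega$.

Let $M=\max_{p\in Z}\|p\|$, and fix a positive integer $n$. Take inner nodes $x=(p,j)$ for $p\in Z$ and $0\le j\le n$, and write $\hat x=p+2jM\mathbf e$. Join each inner node to all other nodes, with lengths
$$\ell(xs)=L+\hat x(s)\quad(s\in T),\qquad \ell(xy)=\|\hat x-\hat y\|.$$
For sufficiently large $L$, the length $\ell$ is $(\mu+2L\delta_{A,B})$-feasible. Indeed, a path $a,x,\dots,y,b$ with no other terminal has length at least
$$2L+\hat x(a)+\rho(\hat x,\hat y)+\hat y(b)\ge2L+\mu(a,b).$$
Every path between terminals has length at least $2L-O(1)$, and at least $4L-O(1)$ if it meets a third terminal, with constants independent of $L$. This covers the other paths.

By Lemma 2.1, $\ell=\ell_0+\ell_1$, where $\ell_0$ is $\mu$-feasible and $\ell_1$ is $2L\delta_{A,B}$-feasible. Fix $x$. For each $a$ there is a $b$ for which the path $a,x,b$ is tight for $\ell$, and hence for $\ell_1$. Thus $\ell_1(xa)=2L-\min_b\ell_1(xb)$, independently of $a$. The same holds with the sides exchanged. So there is a real $\theta(x)$ with
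$$\ell_1(xs)=L+\theta(x)\mathbf e(s),\qquad \ell_0(xs)=\sigma_x(s),\qquad\text{where }\sigma_x=\hat x-\theta(x)\mathbf e.$$
Feasibility of $\ell_0$ gives $\sigma_x(s)+\sigma_x(t)\ge\mu(s,t)$ for all $s,t$. Write $\sigma_{(p,j)}=p+h_j(p)\mathbf e$. Then $|h_j(p)|\le M$.

Now take $x=(p,j)$ and $y=(q,j+1)$. Since $\|p-q\|\le2M$, we have $\ell(xy)=\rho(\hat x,\hat y)$. The paths $a,x,y,b$ give $\ell_1(xy)\ge\theta(y)-\theta(x)$. The paths $a,y,x,b$ give $\ell_0(xy)\ge\rho(\sigma_y,\sigma_x)$. By (2.3),
$$\rho(\sigma_y,\sigma_x)\le\rho(\hat x,\hat y)-\theta(y)+\theta(x)=\rho(\sigma_x,\sigma_y).\tag{2.4}$$
For $p=q$ this says $h_j(p)\le h_{j+1}(p)$. Hence some $j$ satisfies
$$\sum_{p\in Z}|h_{j+1}(p)-h_j(p)|\le 2M|Z|/n.$$
Let $n\to\infty$, and let $h$ be a limit point of these functions $h_j$. In the limit, (2.4) holds for both orders of every pair $p,q$, so it is an equality. This proves (∗5).

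Thus $\rho$ is a metric on $\Sigma$. We show that it satisfies the four-point condition. Take $p_1,p_2,q_1,q_2\in\Sigma$, and put
$$w=\max\{\rho(p_1,q_1)+\rho(p_2,q_2),\ \rho(p_1,q_2)+\rho(p_2,q_1)\}.$$
By duality for the assignment problem, there are reals $\xi_1,\xi_2,\eta_1,\eta_2$ with sum $w$ and $\xi_i+\eta_j\ge\rho(p_i,q_j)$. Set
$$u(a)=\min_i\{p_i(a)+\xi_i\},\qquad u(b)=\min_j\{q_j(b)+\eta_j\}.$$
Then $u(a)+u(b)\ge\mu(a,b)$, so we may lower $u$ to a point of $\Omega$. Now $\rho(p_i,u)\le\xi_i$ and $\rho(u,q_j)\le\eta_j$, so these four distances have sum at most $w$. By (2.3), the sum is unchanged when $u$ is shifted along $\mathbf e$ into $\Sigma$. Symmetry and the triangle inequality then give $\rho(p_1,p_2)+\rho(q_1,q_2)\le w$, as required.

For $a\in A$, define $p_a\in\Omega$ by
$$p_a(b)=\mu(a,b),\qquad p_a(a')=\max_b\{\mu(a',b)-\mu(a,b)\}\quad(a'\in A).\tag{2.5}$$
Define $p_b$ symmetrically. For $s\in T$ put $q_s=p_s+h(p_s)\mathbf e\in\Sigma$ and $\pi(s)=q_s(s)\ge0$. Then $q_s(s)+q_s(t)=\mu(s,t)$ whenever $s$ and $t$ lie on opposite sides. Hence, for $q\in\Sigma$,
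$$\rho(q_a,q)=\max_b\{\mu(a,b)-\pi(a)-q(b)\}=q(a)-\pi(a),$$
and likewise $\rho(q,q_b)=q(b)-\pi(b)$. By symmetry of $\rho$,
$$\pi(s)+\pi(t)+\rho(q_s,q_t)=q_s(s)+q_s(t)\ge\mu(s,t),$$
with equality on $A\times B$.

By Buneman's theorem [2], a finite pseudometric satisfying the four-point condition is a positive combination of the weights of pairwise laminar bipartitions. Applying this to $\rho(q_s,q_t)$ gives a tree bound. By (∗4), we can absorb into $\pi$ the members of $\mathcal L$ that are laminar with $(A,B)$. So assume that all members of $\mathcal L$ cross $(A,B)$.

Finally, suppose that $(C,D)\in\mathcal A$ crosses both $(A,B)$ and some $(C',D')\in\mathcal L$. By (a), these are three pairwise crossing bipartitions of $T$. Record the sides of each terminal as a point of $\{0,1\}^3$. The points that do not occur form a stable set in the cube graph. The maximal stable sets are the two parity classes and the antipodal pairs. So we can select either four terminals forming a parity class, or six forming the complement of an antipodal pair.

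Join the selected terminals of each parity to a common inner node. In the second case, also join the two inner nodes. Give all edges capacity one. For each of the three bipartitions, the selected terminals can be matched across it by edge-disjoint paths. A multiflow locking that bipartition therefore saturates all terminal edges and uses only paths that it separates. No multiflow locks all three, because its paths would have antipodal ends. In the first case there are no such paths, and in the second they would put three units on the central edge.

In this network let $f$ lock $\mathcal A\cup\{\mu\}$. By Theorem 1.1, some $g$ locks $\mathcal L\cup\{(A,B)\}$. Both lock $(A,B)$, so both satisfy
$$\operatorname{val}_\mu(\cdot)=\sum_{s\text{ selected}}\pi(s)+\sum_{(X,Y)\in\mathcal L}\alpha(X,Y)\operatorname{val}_{\delta_{X,Y}}(\cdot).$$
Since $\operatorname{val}_\mu(f)\ge\operatorname{val}_\mu(g)$, the multiflow $f$ locks $\mathcal L$ too. It then locks all three bipartitions, a contradiction. This proves (b).

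**If part.** We add the partial cuts one at a time, using the next lemma. The idea of fixing the terminal degrees before invoking the locking theorem appears in Frank, Karzanov and Sebő [5].

**Lemma 2.2.** *Suppose that a weight $\nu$ has a tree bound $\tau$ along $(A,B)$. Let $f$ be an integral multiflow in a $(T\setminus(A\cup B))$-Eulerian network. Then some integral multiflow $g$ locks $(A,B)$ and has $\operatorname{val}_\nu(g)\ge\operatorname{val}_\nu(f)$.*

*Proof.* Put $W=A\cup B$, and let $\kappa$ be the maximum $(A,B)$-flow value. We may assume that there are no loops, that all capacities are one, and that $f$ is a set of edge-disjoint paths. Give each of these paths its $\nu$-value, and regard each unused edge as a path of value zero.

An even number of these paths end at each node outside $W$. Pair their ends there and concatenate. This partitions the edges into cyclic trails and *open* trails, the latter having two ends in $W$, possibly equal. The value of a trail is the sum of the values of its paths. For terminals $r\notin W$ and $s$ we have $\nu(s,r)\le\pi(s)$, and $\pi$ vanishes outside $W$. Hence cyclic trails have value zero, and an open trail with ends $s,t$ has value at most $\tau(s,t)$.

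For each $s\in W$, add a node $s'$. Extend every open trail at each of its ends $s$ by a new edge $ss'$. Also add $\deg_G(s)$ open trails $s',s,s'$, each of value zero and made of two new edges. Call the resulting graph $G'$, with terminal set $A'\cup B'$ formed by the new nodes. All its other nodes have even degree, and its maximum $(A',B')$-flow value is $\kappa$. We transfer $\nu$, $\tau$ and $\mathcal L$ to the new terminals. An *$A$-trail* has both ends in $A'$, and a *$B$-trail* has both ends in $B'$.

Let $\mathcal Q$ be a set of our trails, and write $G'[\mathcal Q]$ for their union. Call $\mathcal Q$ *full* if, for some $k$, this graph has exactly $k$ edges at $A'$, exactly $k$ edges at $B'$, and $k$ edge-disjoint paths from $A'$ to $B'$. The set of all trails other than $A$-trails and $B$-trails is full. Extend it to a maximal full set $\mathcal Q$. We show that $k=\kappa$.

Otherwise the flow formed by the $k$ paths has an augmenting path in $G'$. The terminal edges of $G'[\mathcal Q]$ are saturated. So the augmenting path begins with an edge of an $A$-trail outside $\mathcal Q$ and ends with an edge of a $B$-trail outside $\mathcal Q$. List its edges outside $G'[\mathcal Q]$ in order. In this list, an edge of some $A$-trail $Q$ is immediately followed by an edge of some $B$-trail $Q'$.

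Follow $Q$ from one end, then the portion of the augmenting path between these two edges, and then $Q'$ to one end. This is an augmenting walk in $G'[\mathcal Q\cup\{Q,Q'\}]$. Every $(A',B')$-cut of that graph thus has at least $k+1$ edges. Since its inner nodes have even degree, every such cut has the parity of $k+2$, the number of edges at $A'$. By Menger's theorem $\mathcal Q\cup\{Q,Q'\}$ is full, contrary to maximality.

Apply Theorem 1.1 to $G'[\mathcal Q]$ and the bipartitions $\mathcal L\cup\{(A',B')\}$. We obtain an integral locking multiflow $g_0$. It consists of $\kappa$ paths from $A'$ to $B'$, since these already use all terminal edges.

At each terminal, $g_0$ has as many ends as the open trails of $\mathcal Q$. Each member of $\mathcal L$ separates the ends of at least as many paths of $g_0$ as trails of $\mathcal Q$. Hence the sum of $\tau$ over $g_0$ is at least its sum over the open trails of $\mathcal Q$. As $\nu=\tau$ on $A\times B$, it follows that $\operatorname{val}_\nu(g_0)$ is at least the total value of $\mathcal Q$.

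Remove the new edges from the paths of $g_0$, and add the paths of $f$ that lie in trails outside $\mathcal Q$. This gives $g$. ∎

Assume (a) and (b), and consider a properly inner Eulerian network. Suppose that an integral multiflow $f$ locks a subset $\mathcal B\subset\mathcal A$, and take $(A,B)\in\mathcal A\setminus\mathcal B$. Choose $K>\operatorname{opt}_\mu$ and put
$$\nu=\mu+K\sum_{(C,D)\in\mathcal B}\delta_{C,D}.$$
This weight has a tree bound along $(A,B)$. Start with the bound for $\mu$ from (b). The members of $\mathcal B$ laminar with $(A,B)$ are handled by (∗4). By (a), the other members are pairwise laminar bipartitions of $A\cup B$. By (b), they are laminar with all members of $\mathcal L$, so they can be added to it.

Take $g$ from Lemma 2.2. If $g$ failed to lock a member of $\mathcal B$, it would lose at least one unit of flow there. This would force $\operatorname{val}_\mu(g)\ge K$, which is impossible. So $g$ locks $\mathcal B\cup\{(A,B)\}$, and $\operatorname{val}_\mu(g)\ge\operatorname{val}_\mu(f)$. Induction from $\mathcal B=\emptyset$ proves the integral assertion.

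For rational capacities, choose a rational $\mu$-optimal multiflow. Scale so that it is integral and all capacities are even. The integral assertion gives a multiflow locking $\mathcal A\cup\{\mu\}$. By continuity, (2.1) extends to real capacities. ∎

## 3 Concluding remarks

**Fractionality.** A weight has *finite fractionality* if, for some fixed $k$, every network with integer capacities has a $1/k$-integral optimal multiflow. The *tight span* $T_\mu$ is the set of minimal points of
$$\{p\in\mathbf R^T\mid p(s)+p(t)\ge\mu(s,t)\ (s,t\in T)\}.$$
Hirai [6, 9] proved that a rational weight has finite fractionality exactly when $\dim T_\mu\le2$, and that $k=24$ then suffices. Finite fractionality is not preserved by sums, as three disjoint commodities show. It is preserved by lockable sums.

**Theorem 3.1.** *Let $\mathcal M$ be a finite lockable set of rational weights, each of finite fractionality. Then every network with integer capacities has a $1/24$-integral multiflow locking $\mathcal M$.*

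*Proof.* Write $\mathcal M=\{\mu_i\}$. By (2.1), every $\bar\mu$-optimal multiflow locks $\mathcal M$. So it suffices to prove $\dim T_{\bar\mu}\le2$.

Suppose that $p$ lies in the relative interior of a face of $T_{\bar\mu}$ of dimension at least three. Its tight pairs, including loops, form a graph without isolated nodes. The dimension of the face is the number of bipartite components. Choose three of them, and let $Y$ be the union of their node sets. They have no loops, so $p>0$ on $Y$. Restrict all vectors and weights to $Y$. Let $\mathbf e_k$ equal $1$ and $-1$ on the two sides of the $k$th component, and $0$ elsewhere.

Let $v_1,\dots,v_4$ be the vectors $\pm\mathbf e_1\pm\mathbf e_2\pm\mathbf e_3$ with an even number of minus signs. Up to scaling, their only linear relation is $\sum_jv_j=0$. Put $p_0=p$ and $p_j=p_{j-1}+\epsilon v_j$. Take a cycle of inner nodes $x_1,\dots,x_4=x_0$ with edges of length $\epsilon$. Join $x_j$ to each $s\in Y$ by an edge of length $p_j(s)$.

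For small $\epsilon>0$, each $p_j$ satisfies the defining inequalities, with the same tight pairs as $p$. Also every path from $x_j$ to $x_{j'}$ has length at least $\|p_j-p_{j'}\|$. So these lengths are $\bar\mu$-feasible. Decompose them as $\sum_i\ell_i$ by Lemma 2.1, and put
$$q_{ij}(s)=\ell_i(x_js),\qquad \beta_{ij}=\ell_i(x_{j-1}x_j).$$

Each tight pair $st$ of $p$ satisfies $q_{ij}(s)+q_{ij}(t)=\mu_i(s,t)$. The paths $s,x_{j-1},x_j,t$ and $s,x_j,x_{j-1},t$ therefore give $\|q_{ij}-q_{i,j-1}\|\le\beta_{ij}$. Summed over $i$, these differences give $\epsilon v_j$, while the bounds give $\epsilon$. As all entries of $v_j$ are $\pm1$, it follows that $q_{ij}-q_{i,j-1}=\beta_{ij}v_j$.

Summing around the cycle shows that $\beta_{ij}$ is independent of $j$. It is positive for some $i$. For that $i$, the four points $q_{ij}$ span a tetrahedron in the tight span of $\mu_i|_Y$, since their common tight pairs cover $Y$. So $\mu_i|_Y$, and hence $\mu_i$, has infinite fractionality, a contradiction. ∎

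**A polynomial time test.** For rational $\mu$ satisfying (1.1), lockability of $\mathcal A\cup\{\mu\}$ can be decided in polynomial time. First check (a). If $(A,B)$ misses a terminal $r$, check whether $\pi=\mu(\cdot,r)$ and $\mathcal L=\emptyset$ give a tree bound. For a bipartition, compute
$$d(s,t)=\tfrac12\{\rho(p_s,p_t)+\rho(p_t,p_s)\}$$
from (2.5). In the lockable case $d(s,t)=\rho(q_s,q_t)$ by (2.3). Check the four-point condition, decompose $d$ into laminar bipartitions, and keep those crossing $(A,B)$, with their coefficients. Then find $\pi$ by linear programming and check the crossing condition in (b). The proof of the only-if part shows that every step succeeds for a lockable set.

**Limits of the explicit criterion.** Hypothesis (1.1) cannot be dropped from the only-if part. Take four terminals, $\mathcal A=\{(\{s_1\},\{t_1\})\}$, and the commodity graph $\mu$ with edges $s_1t_1$ and $s_2t_2$. By Hu's theorem [11], the attainable pairs of flow values are the nonnegative solutions of
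$$f_1\le\kappa_1,\qquad f_2\le\kappa_2,\qquad f_1+f_2\le\kappa_{12},$$
where the right sides are minimum cut values and $\kappa_{12}\ge\kappa_1$. So $f_1$ and $f_1+f_2$ can be maximized together. Yet there is no tree bound, since it would vanish at $(s_2,t_2)$.

Theorem 1.2 reduces the general classification to pairs and triples of weights. We have not given an explicit description of all of these, and that problem remains open.
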